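\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\title{Single Time-Scale Stochastic Approximation Attains the Central Limit Rate
on Almost Every Weakly Convex Nested Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize, over a convex compact set, a composition of any number of Lipschitz functions whose values and generalized Jacobians are observed with unbiased noise having bounded fourth moments. Any layer may be nonsmooth, provided that the chain rule yields subgradients of a weakly convex function. Our method has one stepsize sequence, takes a fixed number of samples per iteration, and adds Gaussian noise to its search direction. For almost every choice of a linear term in the objective and of constant terms in the inner functions, we prove that its iterates converge with probability one to a strict local minimizer. The squared error of the $N$th iterate is $O(\log N/N)$ in probability for stepsizes that use no problem data, and $O(1/N)$ for stepsizes $b/(k+b)$ with $b$ large enough. If the covariance of the noise in the values is continuous, running averages give an asymptotically normal estimate of the limiting objective value. Its variance is given by the formula known for sample average approximation of composite risk functionals. These guarantees are asymptotic, with constants that depend on the instance. Perturbing only the linear term is not enough: on a convex example, for almost every linear term, no estimator has a locally uniform error smaller than $N^{-1/4}$, up to logarithmic factors.
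\end{abstract}

\section{Introduction}

We want to determine how fast a recursive method can solve a typical nested stochastic optimization problem. Let $X\subset\Rb^n$ be nonempty, convex, and compact, and let $f_i:\Rb^{m_{i-1}}\to\Rb^{m_i}$, $i=1,\dots,T$, be Lipschitz functions, where $T\ge2$, $m_0=n$, and $m_T=1$. The problems we consider are
\begin{equation}\label{prob}
\min_{x\in X}\ \big\{F(x)=\Phi(x,w)-\ip{v}{x}\big\},\qquad
\Phi(x,w)=f_T\big(f_{T-1}(\cdots f_1(x)+w_1\cdots)+w_{T-1}\big).
\end{equation}
We call $v\in\Rb^n$ the \emph{tilt}, $w=(w_1,\dots,w_{T-1})\in\Rb^m$ the \emph{shift}, and the pair $(v,w)$ an \emph{instance}. Each layer is an expected value, so only random estimates of its values and generalized Jacobians are available. The function $\Phi$ will be weakly convex, but the layers need not be convex or differentiable. Here are three situations of this kind.

\begin{example}[\emph{Mean--Semideviation Risk}]
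Let the losses $\psi(\cdot;\xi)$ be uniformly Lipschitz and uniformly weakly convex, and let $\kappa\in[0,1]$. The risk $\Eb\psi+\kappa\,\Eb(\psi-\Eb\psi)_+$ is the composition of
\[
f_1(x)=\big(x,\Eb\psi(x;\xi)\big)\qquad\text{and}\qquad f_2(x,u)=(1-\kappa)u+\kappa\,\Eb\max\{\psi(x;\xi),u\};
\]
see \cite{Rus21}. Both layers may be nonsmooth.\hfill$\Box$
\end{example}

\begin{example}[\emph{Expectation Constraints}]
To minimize $\Eb\psi_0(x;\xi)$ subject to $\Eb\psi_j(x;\xi)\le0$, with Lipschitz and weakly convex data, let $f_1$ collect all the expected values, and let $f_2(u)=u_0+\pi\sum_{j\ge1}\max\{u_j,0\}$ with a penalty coefficient $\pi>0$. A shift changes the right-hand sides of the constraints. Every active constraint puts the solution on a kink of $f_2$.\hfill$\Box$
\end{example}

\begin{example}[\emph{Robust Low-Rank Estimation}]
The matrix estimation problem of \cite{GRW}, with the entrywise $\ell_1$ loss, is to minimize $\|\Eb[A]-UV^\top\|_1$ over a convex compact set of factors $(U,V)$. The inner function is smooth and the outer one is a norm. A shift changes the unknown matrix $\Eb[A]$.\hfill$\Box$
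\end{example}

Earlier recursive methods for nested problems tracked the inner values on a faster time scale than the decision; see \cite{WFL}. Ghadimi, Ruszczy\'nski, and Wang \cite{GRW} showed that one time scale suffices for two smooth layers. After $N$ steps, their NASA method has an expected squared stationarity residual of order $N^{-1/2}$ at a randomly selected iterate. The same rate is now known for any number of smooth layers \cite{BGN,CSY,Jiang26,Rus21}. The authors of \cite{GRW} relate it to the central limit theorem of Dentcheva, Penev, and Ruszczy\'nski \cite{DPR} for the optimal value of the sample average approximation. That comparison is our starting point. The statistical benchmark asks for more than a small residual: a squared error of order $1/N$ at an actual minimizer, and a normal limit for its value. Can a single time-scale method deliver these?

For smooth layers, the rate $1/N$ and asymptotic normality have been obtained under conditions of strong convexity type \cite{ShenChen,ZhaoLiu}. Much less is known for nonsmooth layers. Ruszczy\'nski \cite{Rus21} proves that accumulation points are stationary under a Sard-type hypothesis, with no rate in the nonsmooth case. For weakly convex problems, the worst-case bounds of \cite{HZY,ZGR} correspond to a squared residual of order $N^{-1/3}$; see also \cite{LiuXu} for expectation constraints. Zhang and Lan \cite{ZhangLan} show that, with a nonsmooth outer layer, even strong convexity does not give the rate $1/N$ for the objective gap. For one-level problems there is a theory of generic convergence to local minimizers \cite{BHS,DDJ1}, which builds on \cite{Pemantle}, and of asymptotic normality \cite{DDJ2}. It uses unbiased subgradients and active manifolds, whose existence comes from tilting a definable function.

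Nesting creates an obstacle that the one-level theory does not meet. With stepsize $\tau$, the inner values are known only up to an error of order $\sqrt\tau$. At a kink of an outer layer, this error changes the expected search direction by a quantity of order one. Nor are kinks exceptional: the minimizer of $|x-w|-vx$ lies on one whenever $|v|<1$.

We make four contributions. The first three hold for Lebesgue almost every instance, under the chain rule and oracle conditions of Assumptions \ref{a:layers} and \ref{a:oracle} and the stepsize condition \eqref{steps}.

First, we show that a single time-scale method converges almost surely to a local minimizer at which $F$ grows quadratically. We assume no Sard-type property, no definability, and no active manifold.

Second, the squared error of the \emph{last} iterate, and of all estimated inner values, is of the order of the stepsize in probability. This gives the rate $1/N$ with stepsizes $b/(k+b)$ and $b$ large, and the rate $\log N/N$ without any tuning. The main device is a merit function that is a Moreau envelope in the decision and a Gaussian average in the tracking error. The averaging cancels the first-order effect of the bias described above. It is used only in the analysis.

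Third, if the covariance of the observed values is continuous, an online estimate of the limiting objective value obeys the central limit formula of \cite{DPR}. The corresponding theorem in \cite{DPR} requires differentiable outer layers. In ours, Lagrange multipliers take the place of the derivatives.

Fourth, we show that the shift matters. There is a convex two-level problem on which, for almost every tilt, no estimator can be locally uniformly more accurate than $N^{-1/4}$, up to logarithmic factors.

To our knowledge, none of these results was available for nonsmooth nested problems, even with semialgebraic data. Their constants depend on the instance, so they do not improve the worst-case bounds quoted above.

\medskip
\noindent{\bf Notation.} We write $\Pi_X$ for the projection onto $X$. A function $h$ is weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex for some $\rho$. The relation $\xi_N=O_P(a_N)$ means that the sequence $\xi_N/a_N$ is bounded in probability. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the iteration number or on the stepsizes.

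\section{The Method}

Define the inner values by $u_0(x,w)=x$ and $u_i(x,w)=f_i(u_{i-1}(x,w))+w_i$ for $1\le i<T$. Thus $\Phi(x,w)=f_T(u_{T-1}(x,w))$. Our structural assumption says that the chain rule produces subgradients.

\begin{assumption}\label{a:layers}
There are bounded Borel maps $D_i:\Rb^{m_{i-1}}\to\Rb^{m_i\times m_{i-1}}$ and a number $\rho>0$ with the following properties.

\noindent{\rm\bf(a)} For every $i$ and all $y,y'$ (in $X$, if $i=1$), we have
$f_i(y')-f_i(y)=\int_0^1D_i\big(y+t(y'-y)\big)(y'-y)\,dt$.

\noindent{\rm\bf(b)} Put $\lambda_T=1$ and $\lambda_{i-1}(x,w)=D_i(u_{i-1}(x,w))^\top\lambda_i(x,w)$. For all $x\in X$ and $w\in\Rb^m$, the vectors $p=\lambda_0(x,w)$ and $\lambda=(\lambda_1,\dots,\lambda_{T-1})(x,w)$ satisfy
\begin{equation}\label{subgrad}
\Phi(x',w')\ge\Phi(x,w)+\ip{p}{x'-x}+\ip{\lambda}{w'-w}-\frac\rho2\big(\|x'-x\|^2+\|w'-w\|^2\big)
\end{equation}
for all $x'\in X$ and $w'\in\Rb^m$.
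\end{assumption}

By (a), $\Phi$ is Lipschitz on $X\times\Rb^m$, with a constant that we call $L$.

The assumption holds in the following setting, which covers the three examples. Every component of every layer is Lipschitz. It either has a Lipschitz gradient, or it is weakly convex and the corresponding coordinate of $\lambda_i$ is always nonnegative. The rows of $D_i$ are gradients or subgradients. Then (a) holds because, almost everywhere on a segment, the derivative of a weakly convex function along the segment is given by any of its subgradients. For (b), let $d_i=u_i(x',w')-u_i(x,w)$, with $u_T=\Phi$ and $w_T=w'_T=0$. It suffices to add the inequalities
$\ip{\lambda_i}{d_i}\ge\ip{\lambda_{i-1}}{d_{i-1}}+\ip{\lambda_i}{w_i'-w_i}-C\|d_{i-1}\|^2$.

The state of the method consists of the decision $x^k=u_0^k$ and estimates $u_1^k,\dots,u_{T-1}^k$ of the inner values.

\begin{algorithm}[h]
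\caption{Nested stochastic approximation with unbiased tracking}\label{alg}
\begin{algorithmic}
\STATE \emph{Input:} $x^0=u_0^0\in X$, $u_i^0\in\Rb^{m_i}$ for $1\le i<T$, a noise level $\nu>0$, and stepsizes $\tau_k\in(0,1]$.
\STATE For $k=0,1,\dots$, perform the following steps.
\STATE 1. For $i=1,\dots,T$, obtain estimates $G_i^{k+1}$ of $f_i(u_{i-1}^k)$ and $J_i^{k+1}$ of $D_i(u_{i-1}^k)$. Put $s_T^{k+1}=1$ and $s_{i-1}^{k+1}=[J_i^{k+1}]^\top s_i^{k+1}$.
\STATE 2. Draw $\omega^{k+1}\sim\mathcal N(0,\nu^2I)$, put $H^{k+1}=s_0^{k+1}-v+\omega^{k+1}$, and set
\[
x^{k+1}=u_0^{k+1}=\Pi_X\big(x^k-\tau_kH^{k+1}\big).
\]
\STATE 3. For $i=1,\dots,T-1$ in turn, draw a point uniformly from the segment $[u_{i-1}^k,u_{i-1}^{k+1}]$, obtain an estimate $\tilde J_i^{k+1}$ of $D_i$ at this point, and set
\begin{equation}\label{filter}
u_i^{k+1}=(1-\tau_k)u_i^k+\tau_k\big(G_i^{k+1}+w_i\big)+\tilde J_i^{k+1}\big(u_{i-1}^{k+1}-u_{i-1}^k\big).
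\end{equation}
\end{algorithmic}
\end{algorithm}

The normal and uniform draws use fresh independent randomness. Let $\Fc_k$ be generated by everything produced before iteration $k$, and write $\Eb_k=\Eb[\,\cdot\,|\Fc_k]$.

\begin{assumption}\label{a:oracle}
Given $\Fc_k$, the estimates in Step 1 are unbiased, and $J_1^{k+1},\dots,J_T^{k+1}$ are independent. Each $\tilde J_i^{k+1}$ is unbiased given everything produced before it. Under the same conditioning, the fourth moments of all estimation errors are bounded by a constant.
\end{assumption}

The values $G_1^{k+1},\dots,G_T^{k+1}$ may come from one common sample. The shift enters only through the sums $G_i^{k+1}+w_i$, so it may be an unknown part of the data.

The first two terms of \eqref{filter} form the filter of \cite{GRW}, and a linear correction was added to it in \cite{Rus21}; see also \cite{BGN,CSY}. We evaluate the correction at a random point of the segment, as is done for increments of the objective in \cite{CMO}. Unlike NASA, our method does not average the directions.

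To estimate the objective value, we keep running averages and form
\begin{equation}\label{estimator}
\bar\lambda_i^N=\frac1N\sum_{k<N}s_i^{k+1},\qquad
\hat F_N=\frac1N\sum_{k<N}\big(G_T^{k+1}-\ip{v}{x^k}\big)+\sum_{i=1}^{T-1}\Big\langle\bar\lambda_i^N,\ \frac1N\sum_{k<N}\big(G_i^{k+1}+w_i-u_i^k\big)\Big\rangle .
\end{equation}
We write $\bar\lambda^N=(\bar\lambda^N_1,\dots,\bar\lambda^N_{T-1})$.

We turn to the optimality conditions. For $x\in X$, let $\partial\Phi(x,w)$ be the set of all pairs $(p,\lambda)$ that satisfy \eqref{subgrad}. Up to translation by $\rho(x,w)$, it is the subdifferential of the closed convex function equal to $\Phi+\frac\rho2\|\cdot\|^2$ on $X\times\Rb^m$ and to $+\infty$ elsewhere. It therefore includes the normal cone to $X$, and it has the following properties.
\begin{itemize}
\item[(P1)] The graph of $\partial\Phi$ is closed, its values are convex, and $\|\lambda\|\le L$ on the graph.
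\item[(P2)] If $g\in\partial\Phi(\theta)$ and $g'\in\partial\Phi(\theta')$, then $\ip{g-g'}{\theta-\theta'}\ge-\rho\|\theta-\theta'\|^2$.
\item[(P3)] If $x$ minimizes $\Phi(\cdot,w)-\ip{p}{\cdot}+\rho\|\cdot-x\|^2$ on $X$, then $(p,\lambda)\in\partial\Phi(x,w)$ for some $\lambda$.
\end{itemize}
Property (P3) is the sum rule \cite[Thm.~23.8]{Roc70}, applied with the indicator function of $\Rb^n\times\{w\}$.

A point $x^*$ is \emph{stationary} for \eqref{prob}, with \emph{multiplier} $\lambda^*$, if $(v,\lambda^*)\in\partial\Phi(x^*,w)$. We call the instance $(v,w)$ \emph{regular} if every such pair admits a constant $C$ for which
\begin{equation}\label{regular}
\|x-x^*\|+\|\lambda-\lambda^*\|\le C\big(\|p-v\|+\|w'-w\|\big)
\end{equation}
whenever $(p,\lambda)\in\partial\Phi(x,w')$ and $(x,w',p,\lambda)$ is close enough to $(x^*,w,v,\lambda^*)$.

\begin{theorem}\label{t:generic}
Under Assumption \ref{a:layers}, almost every $(v,w)\in\Rb^n\times\Rb^m$ is regular. A regular instance has finitely many stationary points, and each of them has exactly one multiplier.
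\end{theorem}

\begin{proof}
For $z\in\Rb^{n+m}$, let $P(z)$ minimize $\Phi+\rho\|\cdot-z\|^2$ on $X\times\Rb^m$. It is characterized by $2\rho(z-P(z))\in\partial\Phi(P(z))$, and it is $2$-Lipschitz by (P2). Hence $z\mapsto\big(P(z),2\rho(z-P(z))\big)$ is a Lipschitz bijection onto the graph of $\partial\Phi$. Its inverse is the restriction of a linear map. Keeping only the coordinates $(p,w')$ of the graph point $(x,w',p,\lambda)$, we obtain a Lipschitz map $\Psi:\Rb^{n+m}\to\Rb^{n+m}$.

By Rademacher's theorem and the area formula \cite[Ch.~3]{EG}, the set on which $\Psi$ is not differentiable or has a singular derivative has an image of measure zero. If $(v,w)$ is outside this image and $\Psi(z^*)=(v,w)$, then $\|z-z^*\|\le C\|\Psi(z)-(v,w)\|$ near $z^*$. This gives \eqref{regular}.

For a regular instance, the pairs $(x^*,\lambda^*)$ are isolated by \eqref{regular} and form a compact set by (P1). So there are finitely many. The multipliers of a given point form a finite convex set, which is a singleton.
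\end{proof}

Perturbations of both objective and constraints go back to \cite{SR}, and they are used for semialgebraic composite problems in \cite{DIL}. The proof above combines them with Minty's parametrization, in the spirit of \cite{DL,Roc85}. Our main work is to show that \eqref{regular} is all that the method needs.

Some coordinates of the inner layers may be known affine functions, such as the copy of $x$ in Example 1. If they are initialized and evaluated exactly, \eqref{filter} keeps them exact, and they need not be shifted. All statements and proofs then hold with $\Rb^m$ replaced by the space of the remaining coordinates.

\section{Convergence Analysis}

Throughout this section, Assumptions \ref{a:layers} and \ref{a:oracle} hold and $(v,w)$ is regular. The stepsizes are deterministic and nonincreasing, and they satisfy
\begin{equation}\label{steps}
\sum_{k=0}^\infty\tau_k^{3/2}<\infty,\qquad
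\eps_k:=\frac1{\tau_{k+1}}-\frac1{\tau_k}\le\bar\eps\quad\text{for all large }k.
\end{equation}
The threshold $\bar\eps\in(0,1/2]$ will be reduced finitely many times. Put $\sigma_k=\sqrt{\tau_k}$. We have $1/\tau_k=O(k)$, so $\sum_k\tau_k=\infty$. Also,
\begin{equation}\label{stepfacts}
\tau_k/\tau_{k+1}=1+\eps_k\tau_k,\qquad 0\le\sigma_k-\sigma_{k+1}\le\eps_k\tau_k\sigma_k .
\end{equation}

Define the tracking error $e^k\in\Rb^m$ by $e_i^k=u_i^k-f_i(u_{i-1}^k)-w_i$. Then $u_i^k=u_i(x^k,w+e^k)$, and the independence of the Jacobians gives
\begin{equation}\label{meandir}
\Eb_ks_i^{k+1}=\lambda_i(x^k,w+e^k),\qquad \gamma^k:=\Eb_kH^{k+1}=\lambda_0(x^k,w+e^k)-v .
\end{equation}
In other words, Step 2 is an unbiased subgradient step for the wrong instance $(v,w+e^k)$. We first describe how this instance moves.

\begin{lemma}\label{l:track}
We have $e^{k+1}=(1-\tau_k)e^k+\tau_k\zeta^{k+1}$, where $\Eb[\zeta^{k+1}\,|\,\Fc_k,\omega^{k+1}]=0$. The quantity
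\[
Y_{k+1}=1+\|H^{k+1}\|+\|\zeta^{k+1}\|+\|e^k\|
\]
satisfies $\Eb_kY_{k+1}^4\le C(1+\|e^k\|)^4$. Moreover, $\Eb\|e^k\|^2=O(\tau_k)$, and almost surely $e^k\to0$ and $\sigma_kY_{k+1}\to0$.
\end{lemma}

\begin{proof}
Put $\eta_i^{k+1}=G_i^{k+1}-f_i(u_{i-1}^k)$ and $\Delta_i=u_i^{k+1}-u_i^k$. By \eqref{filter},
$\Delta_i=\tau_k(\eta_i^{k+1}-e_i^k)+\tilde J_i^{k+1}\Delta_{i-1}$. Hence the recursion holds with
\[
\tau_k\zeta_i^{k+1}=\tau_k\eta_i^{k+1}+\big[\tilde J_i^{k+1}\Delta_{i-1}-f_i(u_{i-1}^{k+1})+f_i(u_{i-1}^k)\big].
\]
By Assumption \ref{a:layers}(a), the bracket has mean zero given everything that precedes the choice of its query point, which includes $\omega^{k+1}$. The vector $\omega^{k+1}$ is independent of $\Fc_k$ and $\eta^{k+1}$. This proves the first claim.

The independence of the Jacobians gives $\Eb_k\|H^{k+1}\|^4\le C$, and $\|\Delta_0\|\le\tau_k\|H^{k+1}\|$. Induction on $i$ yields $\Eb_k\|\Delta_i\|^4\le C\tau_k^4(1+\|e^k\|)^4$, and the bound on $Y_{k+1}$ follows. Consequently,
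\[
\Eb_k\|e^{k+1}\|^2\le(1-2\tau_k+C\tau_k^2)\|e^k\|^2+C\tau_k^2 .
\]
By \eqref{stepfacts}, the numbers $b_k=\Eb\|e^k\|^2/\tau_k$ satisfy $b_{k+1}\le(1-\tau_k)b_k+C\tau_k$ for large $k$, so they are bounded. By the Robbins--Siegmund theorem \cite{RS}, $\|e^k\|^2$ converges almost surely, and its limit must be zero. Finally, for each $t>0$ we have $\Pb(\sigma_kY_{k+1}>t\,|\,\Fc_k)\le Ct^{-4}\tau_k^2(1+\|e^k\|)^4$. This is almost surely summable, so the conditional Borel--Cantelli lemma gives the last claim.
\end{proof}

For convergence without a rate, it is enough to treat $e^k$ as an error in the function values and to use the Moreau envelope, as in \cite{DD}.

\begin{lemma}\label{l:global}
Almost surely, $x^k$ converges to a stationary point.
\end{lemma}

\begin{proof}
Let $V(x)=\min_{y\in X}\{F(y)+\rho\|y-x\|^2\}$, let $y(x)$ be the minimizer, and put $d(x)=\|x-y(x)\|$. The function $d$ is Lipschitz, and its zeros are stationary by (P3). Write $d_k=d(x^k)$. From \eqref{subgrad}, \eqref{meandir}, and $F(x^k)\ge F(y(x^k))+\rho d_k^2$, we obtain
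\[
\ip{\gamma^k}{x^k-y(x^k)}\ge\tfrac\rho2d_k^2-2L\|e^k\| .
\]
We use $y(x^k)$ as a trial point for $V(x^{k+1})$. Since $\Pi_X$ is nonexpansive,
\[
\Eb_kV(x^{k+1})\le V(x^k)-\rho^2\tau_kd_k^2+C\tau_k\|e^k\|+C\tau_k^2 .
\]
Lemma \ref{l:track} and \eqref{steps} now give $\sum_k\tau_k\Eb d_k^2<\infty$. As $d$ is bounded on $X$,
\[
|d_{k+1}^3-d_k^3|\le C\big(\tau_kd_k^2\|H^{k+1}\|+\tau_k^2\|H^{k+1}\|^2\big),
\]
and the right-hand sides have summable expectations. Thus $d_k$ converges almost surely. The limit is zero, because $\sum_k\tau_k=\infty$. The accumulation points of $\{x^k\}$ therefore lie in a finite set. Since $\|x^{k+1}-x^k\|\to0$, there is only one.
\end{proof}

We now fix a stationary point $x^*$, with multiplier $\lambda^*$, and study the event $\Omega^*=\{x^k\to x^*\}$. We translate the coordinates so that $x^*=0$. Write $\theta=(x,e)$ and $\theta^k=(x^k,e^k)$, and put
\[
\varphi(\theta)=\Phi(x,w+e)-\Phi(0,w)-\ip{v}{x}-\ip{\lambda^*}{e},\qquad
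\partial\varphi(\theta)=\partial\Phi(x,w+e)-(v,\lambda^*).
\]
Then $0\in\partial\varphi(0)$, that is,
\begin{equation}\label{philower}
\varphi(\theta)\ge-\tfrac\rho2\|\theta\|^2\quad\text{on }X\times\Rb^m .
\end{equation}
By \eqref{meandir}, we have $(\gamma^k,\mu^k)\in\partial\varphi(\theta^k)$, where $\mu_i^k=\Eb_ks_i^{k+1}-\lambda_i^*$. Condition \eqref{regular} becomes
\begin{equation}\label{eb}
\|y\|+\|\mu\|\le C(\|p\|+\|e\|)\quad\text{if }(p,\mu)\in\partial\varphi(y,e)\text{ and }(y,e,p)\text{ is small}.
\end{equation}
Here $\mu$ is automatically small, by (P1) and the uniqueness of the multiplier.

For $\theta\in\Rb^n\times\Rb^m$, define the partial envelope
\[
M(x,e)=\min_{y\in X}\big\{\varphi(y,e)+\rho\|y-x\|^2\big\},
\]
and let $\hat y(x,e)$ be the minimizer. It is continuous in $\theta$ and $2$-Lipschitz in $x$, and $\nabla_xM=2\rho(x-\hat y)$. By (P3), there is a vector $\hat\mu(\theta)$ such that
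\begin{equation}\label{hatmu}
\big(2\rho(x-\hat y(\theta)),\,\hat\mu(\theta)\big)\in\partial\varphi(\hat y(\theta),e).
\end{equation}

\begin{lemma}\label{l:envelope}
There is $\delta\in(0,1]$ for which the following statements hold.

\noindent{\rm\bf(a)} For all $\theta$ and $e'$, we have $\|\hat y(\theta)\|+\|\hat\mu(\theta)\|\le C\|\theta\|$, $|M(\theta)|\le C\|\theta\|^2$, and
\[
|M(x,e')-M(x,e)|\le C(\|\theta\|+\|e'\|)\,\|e'-e\| .
\]
{\rm\bf(b)} If $\|x\|\le\delta$, then $\|x\|\le C(\|x-\hat y(x,e)\|+\|e\|)$ for every $e$.

\noindent{\rm\bf(c)} If $x^*$ is a local minimizer of \eqref{prob}, then $M(x,0)\ge c\|x\|^2$ for $\|x\|\le\delta$. In particular, $F(x)\ge F(x^*)+c\|x-x^*\|^2$ for such $x\in X$.

\noindent{\rm\bf(d)} If $x^*$ is not a local minimizer, there are $t_0>0$ and a Lipschitz curve $a:[0,t_0]\to\Rb^n$ with $a(0)=0$ and $M(a(t),0)=-t^2$.
\end{lemma}

\begin{proof}
Applying (P2) to \eqref{hatmu} and to $0\in\partial\varphi(0)$, and rearranging, we get
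\begin{equation}\label{calm}
\rho\|x-\hat y\|^2\le\rho\|\theta\|^2+\|\hat\mu\|\,\|e\| .
\end{equation}
Since $\|\hat\mu\|\le2L$, it follows that $\hat y\to0$ as $\theta\to0$. For small $\theta$, \eqref{eb} therefore gives
\[
\|\hat y\|+\|\hat\mu\|\le C(\|x-\hat y\|+\|e\|).
\]
This proves (b), which is trivial when $\|e\|\ge\delta$. Substituting it in \eqref{calm}, we obtain $\|x-\hat y\|\le C\|\theta\|$, and hence the first bound in (a), for small $\theta$. Away from the origin, that bound follows from \eqref{calm} and $\|\hat\mu\|\le2L$.

Next, write the subgradient inequality for \eqref{hatmu} at a point $(y,e')$, add $\rho\|y-x\|^2$, and minimize over $y\in X$. The result is
\[
M(x,e')\ge M(x,e)+\ip{\hat\mu(\theta)}{e'-e}-\tfrac\rho2\|e'-e\|^2 .
\]
Exchanging $e$ and $e'$ gives the last bound in (a). The second follows from it, because $|M(x,0)|\le\rho\|x\|^2$ by \eqref{philower}.

The function $M_0=M(\cdot,0)$ has a Lipschitz gradient, with some constant $L_0$. By (b), $\|\nabla M_0(x)\|\ge c\|x\|$ for $\|x\|\le\delta$. If $x^*$ is a local minimizer, then $M_0(x)\ge\varphi(\hat y(x,0),0)\ge0$ near the origin. For small $x$ this implies
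\[
0\le M_0\big(x-\nabla M_0(x)/L_0\big)\le M_0(x)-\|\nabla M_0(x)\|^2/(2L_0).
\]
After reducing $\delta$, we obtain (c), since $\varphi(x,0)\ge M_0(x)$ on $X$.

Otherwise, there are points $x_j\to0$ with $M_0(x_j)=-t_j^2$ and $t_j\downarrow0$. Solve
\[
a'(t)=-2t\,\nabla M_0(a(t))/\|\nabla M_0(a(t))\|^2,\qquad a(t_j)=x_j .
\]
Along the solution, $M_0(a(t))=-t^2$. As long as $\|a(t)\|\le\delta$, we thus have $t\le C\|a(t)\|\le C\|\nabla M_0(a(t))\|$, and so $\|a'(t)\|\le C$. For large $j$, the solution therefore exists up to a time $t_0$ independent of $j$. Extend it by a constant to $[0,t_j]$. The Arzel\`a--Ascoli theorem gives the curve in (d).
\end{proof}

The envelope need not be differentiable in $e$, and $e^k$ moves like a random walk. We therefore average on the scale of this motion. With $Z$ standard normal in $\Rb^m$ and $\sigma>0$, put
\[
M_\sigma(x,e)=\Eb\,M(x,e+\sigma Z),\qquad \hat y_\sigma(x,e)=\Eb\,\hat y(x,e+\sigma Z)\in X .
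\]
Part (c) of the next lemma is the central estimate. Its error is quadratic in $e$, whereas the error in the proof of Lemma \ref{l:global} was linear.

\begin{lemma}\label{l:smooth}
Let $r=\|\theta\|+\sigma$.

\noindent{\rm\bf(a)} The functions $M_\sigma$ and $\hat y_\sigma$ are smooth in $(e,\sigma)$, and at every $\theta$,
\begin{align*}
|M_\sigma-M|&\le C\sigma r,&|\partial_\sigma M_\sigma|+\|\nabla_eM_\sigma\|&\le Cr,&\|\nabla_e^2M_\sigma\|&\le Cr/\sigma,\\
\|\hat y_\sigma\|&\le Cr,&\|\partial_\sigma\hat y_\sigma\|+\|\nabla_e\hat y_\sigma\|&\le Cr/\sigma,&\|\nabla_e^2\hat y_\sigma\|&\le Cr/\sigma^2 .
\end{align*}
{\rm\bf(b)} For every $\theta$, we have $\varphi(\hat y_\sigma(\theta),e)\le M_\sigma(\theta)+C\sigma^2$.

\noindent{\rm\bf(c)} If $\|x\|\le\delta$ and $(\gamma,\mu)\in\partial\varphi(\theta)$, then
\[
\ip{\gamma}{x-\hat y_\sigma(\theta)}\ge c\big(\|x\|^2+|\varphi(\theta)|\big)-C\big(\|e\|^2+\sigma^2\big).
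\]
\end{lemma}

\begin{proof}
Differentiate the Gaussian kernel. A derivative of order $j\ge1$ of the average of a function $g$ has the form $\sigma^{-j}\Eb[g(e+\sigma Z)\pi(Z)]$, where $\pi$ is a polynomial with $\Eb\pi(Z)=0$. Thus a constant may be subtracted from $g$. By Lemma \ref{l:envelope}(a),
\[
|M(x,e+\sigma Z)-M(x,e)|\le C\sigma r(1+\|Z\|^2),\qquad\|\hat y(x,e+\sigma Z)\|\le Cr(1+\|Z\|).
\]
This proves (a). Part (b) is Jensen's inequality for the convex function $(y,e')\mapsto\varphi(y,e')+\rho\|y-x\|^2+\frac\rho2\|e'-e\|^2$.

For (c), let $y$ and $\hat\mu$ be the vectors in \eqref{hatmu} at the point $(x,e+\sigma Z)$. Property (P2) gives
\[
\ip{\gamma}{x-y}\ge\rho\|x-y\|^2+\sigma\ip{\mu}{Z}-\sigma\ip{\hat\mu}{Z}-\rho\sigma^2\|Z\|^2
\ge\rho\|x-y\|^2+\sigma\ip{\mu}{Z}-C\sigma r(1+\|Z\|^2).
\]
The vector $\mu$ may be of order one, but it does not depend on $Z$, so its term has mean zero. Taking expectations, and using Lemma \ref{l:envelope}(b) and Young's inequality, we obtain
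\[
\ip{\gamma}{x-\hat y_\sigma}\ge c\|x\|^2-C(\|e\|^2+\sigma^2).
\]
On the other hand, the subgradient inequality, parts (a) and (b), and \eqref{philower} give
\[
\ip{\gamma}{x-\hat y_\sigma}\ge\varphi(\theta)-\varphi(\hat y_\sigma,e)-\tfrac\rho2\|x-\hat y_\sigma\|^2\ge|\varphi(\theta)|-Cr^2 .
\]
A convex combination of the last two inequalities, with a small weight on the second, proves (c).
\end{proof}

With a constant $K$ to be chosen, our merit function is
\begin{equation}\label{merit}
W_k=\frac{M_{\sigma_k}(\theta^k)+K\|e^k\|^2}{\tau_k}.
\end{equation}
We also put
\[
r_k=\|\theta^k\|+\sigma_k,\qquad A_N=\sum_{k<N}r_k^2,\qquad \Ec_k=\{\|\theta^k\|\le\delta,\ \sigma_kY_{k+1}\le1\}.
\]
Note that $A_N\ge\sum_{k<N}\tau_k\to\infty$. By Lemma \ref{l:track}, almost surely on $\Omega^*$ the events $\Ec_k$ occur for all large $k$.

Call an adapted sequence $\{\chi_{k+1}\}$ \emph{negligible} if $\Eb_k\chi_{k+1}=0$ and $\Eb_k\chi_{k+1}^2$ is at most a constant times $r_k^2$. Multiplication by a bounded $\Fc_k$-measurable factor preserves this property. For a negligible sequence,
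\begin{equation}\label{slln}
\sum_{k<N}\chi_{k+1}=o(A_N)\quad\text{almost surely}.
\end{equation}
Indeed, $\sum_kr_k^2/A_{k+1}^2<\infty$, so the martingale $\sum_k\chi_{k+1}/A_{k+1}$ converges, and Kronecker's lemma applies.

\begin{lemma}\label{l:merit}
If $K$ is large enough and $\bar\eps$ is small enough, there is a negligible sequence such that, for all large $k$,
\begin{equation}\label{descent}
W_{k+1}-W_k\le-c\big(r_k^2+|\varphi(\theta^k)|\big)+C\tau_k+\chi_{k+1}\quad\text{on }\Ec_k .
\end{equation}
We always have $|W_k|\le Cr_k^2/\tau_k$. If $x^*$ is a local minimizer and $\|\theta^k\|\le\delta$, then also $W_k\ge cr_k^2/\tau_k-C$.
\end{lemma}

\begin{proof}
We omit the index $k$, and the index $k+1$ of $H$, $\zeta$, and $Y$. On $\Ec_k$ we have $\|\theta^{k+1}-\theta\|\le\tau Y\le\sigma$. For any $e'$, the trial point $\hat y(x,e')\in X$ shows that
\[
M(x^{k+1},e')\le M(x,e')-2\rho\tau\ip{H}{x-\hat y(x,e')}+\rho\tau^2Y^2 .
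\]
Put $e'=e^{k+1}+\sigma Z$ and average over $Z$. Then expand in $e^{k+1}-e=\tau(\zeta-e)$ with the help of Lemma \ref{l:smooth}(a):
\[
M_\sigma(\theta^{k+1})\le M_\sigma(\theta)+\tau\ip{\nabla_eM_\sigma(\theta)}{\zeta-e}-2\rho\tau\ip{H}{x-\hat y_\sigma(\theta)}+C\frac r\sigma\tau^2Y^2 .
\]
Also, $\|e^{k+1}\|^2\le\|e\|^2+2\tau\ip{e}{\zeta-e}+\tau^2Y^2$. By \eqref{stepfacts} and Lemma \ref{l:smooth}(a), replacing $(\tau_{k+1},\sigma_{k+1})$ by $(\tau,\sigma)$ in $W_{k+1}$ changes it by at most $C(1+K)\eps_kr^2$. Hence, on $\Ec_k$,
\[
W_{k+1}-W_k\le Q:=-2\rho\ip{H}{x-\hat y_\sigma(\theta)}+\ip{\nabla_eM_\sigma(\theta)+2Ke}{\zeta-e}+C(1+K)\big(r\sigma Y^2+\eps_kr^2\big).
\]
If $\|\theta\|\le\delta$, Lemma \ref{l:smooth}(c) gives
\[
\Eb_kQ\le-c\big(\|x\|^2+|\varphi(\theta)|\big)+C\big(\|e\|^2+\tau+r\|e\|\big)-2K\|e\|^2+C(1+K)\big(r\sigma+\eps_kr^2\big),
\]
with constants that do not depend on $K$. Apply Young's inequality to $r\|e\|$ and choose $K$ large. The first three terms are then at most $-c(r^2+|\varphi(\theta)|)+C\tau$. With $K$ fixed, apply Young's inequality to $r\sigma$ and choose $\bar\eps$ small. This proves \eqref{descent} with $\chi_{k+1}=(Q-\Eb_kQ)\one\{\|\theta\|\le\delta\}$. The sequence is negligible, because $|Q|\le CrY^2$ when $\|\theta\|\le\delta$.

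The upper bound on $|W_k|$ follows from Lemmas \ref{l:envelope}(a) and \ref{l:smooth}(a). They also give $M_\sigma(\theta)\ge M(x,0)-Cr(\|e\|+\sigma)$. Together with Lemma \ref{l:envelope}(c), this proves the lower bound if $K$ is large.
\end{proof}

Inequality \eqref{descent} does not by itself exclude convergence to a saddle point, because the term $C\tau_k$ could hold the iterates at a distance of order $\sigma_k$ from it. We show that the added noise repeatedly carries them to a region where $W_k$ is very negative. The tool is an exponential barrier, as in Hopf's proof of the strong maximum principle. Its center moves with the tracking error.

\begin{proposition}\label{p:avoid}
If $x^*$ is not a local minimizer and $\bar\eps$ is small enough, then $\Pb(\Omega^*)=0$.
\end{proposition}

\begin{proof}
Let $a(\cdot)$ be the curve of Lemma \ref{l:envelope}(d). For parameters $R,\Lambda\ge1$ and large $k$, define
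\[
y^k=\hat y_{\sigma_k}\big(a(R\sigma_k),e^k\big),\quad h^k=x^k-y^k,\quad
\alpha_k=\frac{\|h^k\|}{\sigma_k},\quad\beta_k=\frac{\|e^k\|}{\sigma_k},\quad U_k=\alpha_k^2+\Lambda\beta_k^2 .
\]
In parts 1 and 2 of the proof, the constants $C$ do not depend on $R$ or $\Lambda$. We omit indices as before. Since $\|a(R\sigma)\|\le CR\sigma$, Lemmas \ref{l:envelope} and \ref{l:smooth} give
\begin{equation}\label{target}
\|y^k\|\le C(R+\beta)\sigma,\qquad \varphi(y^k,e)\le\big[-R^2+C(R+\beta)(1+\beta)\big]\tau .
\end{equation}

\noindent\textbf{1.} \emph{The increment of $U_k$.} Let $S=\nabla_e\hat y_\sigma(a(R\sigma),e)$, so that $\|S\|\le C(R+\beta)$. On $\Ec_k$, Lemma \ref{l:smooth}(a), relation \eqref{stepfacts}, and the Lipschitz continuity of $a(\cdot)$ and $\hat y(\cdot,e)$ yield
\[
\|y^{k+1}-y^k-\tau S(\zeta-e)\|\le C(R+\beta)\sigma\tau Y^2 .
\]
As $y^{k+1}\in X$, we have $\|h^{k+1}\|\le\|h-\tau H-(y^{k+1}-y^k)\|$. Using $\sigma Y\le1$, we deduce that
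\[
\|h^{k+1}\|^2\le\|h\|^2-2\tau\ip{h}{H+S(\zeta-e)}+C(1+\alpha)(R+\beta)^2\tau^2Y^2 .
\]
The change of the divisor in $U_{k+1}$ from $\tau_k$ to $\tau_{k+1}$ contributes
\[
\eps_k\big(\|h^{k+1}\|^2+\Lambda\|e^{k+1}\|^2\big)\le\tau\big[C(1+\alpha)^2(R+\beta)^2+\Lambda(\beta^2+1)\big],
\]
because $\eps_k\le1/2$. Consequently $U_{k+1}-U_k\le Q$ on $\Ec_k$, where now
\begin{align*}
Q&=\ell+\tau\big[C(1+\alpha)^2(R+\beta)^2Y^2+\Lambda(\beta^2+2Y^2)\big],\\
\ell&=-2\ip{h}{H+S(\zeta-e)}+2\Lambda\ip{e}{\zeta-e}.
\end{align*}
We have $\Eb_k\ell=-2\ip{h}{\gamma^k}+2\ip{h}{Se}-2\Lambda\beta^2\tau$. By the subgradient inequality, \eqref{philower}, and \eqref{target},
\[
-\ip{h}{\gamma^k}\le\varphi(y^k,e)-\varphi(\theta)+\tfrac\rho2\|h\|^2\le C(\alpha+R+\beta)^2\tau .
\]
Furthermore, Lemma \ref{l:track} gives $\Eb[\ell\,|\,\Fc_k,\omega^{k+1}]=\Eb_k\ell-2\ip{h}{\omega^{k+1}}$. Thus, when $\|\theta\|\le\delta$,
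\begin{equation}\label{Umoments}
\Eb_kQ\le\tau\big[C_1(1+\alpha)^2(R+\beta)^2+\Lambda(C_1-\beta^2)\big],\qquad\Eb_k\ell^2\ge4\nu^2\alpha^2\tau,
\end{equation}
with a constant $C_1\ge1$ independent of $R$ and $\Lambda$.

\smallskip
\noindent\textbf{2.} \emph{The parameters.} Define the central event and the target event by
\[
\Cc_k=\{r_k\le B\sigma_k\},\qquad\Tc_k=\{\alpha_k<1,\ \beta_k<B\}.
\]
Choose $B\ge\sqrt{2C_1}$ so large that \eqref{descent} implies
\begin{equation}\label{descent2}
W_{k+1}-W_k\le-cr_k^2+C\tau_k\one_{\Cc_k}+\chi_{k+1}\quad\text{on }\Ec_k .
\end{equation}
On $\Cc_k$ we have $|W_k|\le\bar W:=CB^2$. On $\Tc_k$ we have $M(\theta)\le\varphi(y^k,e)+\rho\tau$ and $r\le C(R+B)\sigma$. Hence \eqref{target} and Lemma \ref{l:smooth}(a) give $W_k\le-R^2+CB(R+B)$ there. We fix $R$ so large that
\begin{equation}\label{deep}
W_k<-\bar W\quad\text{on }\Tc_k .
\end{equation}
Next, we set $\Lambda=32C_1R^2+2$. Since $R+\beta\le2R\beta$ for $\beta\ge1$, \eqref{Umoments} gives
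\begin{equation}\label{inward}
\Eb_kQ\le-\tau\quad\text{if }\alpha<1,\ \beta\ge B,\text{ and }\|\theta\|\le\delta.
\end{equation}
Finally, by \eqref{target} we can fix $\bar U$ such that $U_k<\bar U$ on $\Cc_k$. None of these choices depends on the stepsizes, and from now on constants may depend on them.

\smallskip
\noindent\textbf{3.} \emph{Time spent in the center forces time spent in the target.} Let $\phi(U)=\exp(-q\min\{U,\bar U\})$, with $q\ge1$ to be chosen. If $U_k\ge\bar U$, then $\phi(U_{k+1})\ge\phi(U_k)$. If $U_k<\bar U$ and $k$ is large, then $\|\theta\|\le C\sigma\le\delta$, $|\ell|\le C\sigma Y$, and $0\le Q-\ell\le C\tau Y^2$.

Recall that $\sigma_kY_{k+1}\to0$. We use the inequalities $\exp(-t)\ge1-t+t^2/4$ for $t\le1$ and $Q^2\ge\ell^2/2-(Q-\ell)^2$. They show that, almost surely on $\Omega^*$ and for all large $k$,
\begin{equation}\label{barrier}
\phi(U_{k+1})-\phi(U_k)\ge\one\{U_k<\bar U\}\,\phi(U_k)\Big[-qQ+\frac{q^2}8\ell^2-\tau Y^2\Big].
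\end{equation}
On $\{U_k<\bar U\}$, the conditional mean of the bracket is at least
\[
-q\,\Eb_kQ+\tfrac12q^2\nu^2\alpha^2\tau-C\tau,
\]
and $\Eb_kQ\le C\tau$, with $C$ independent of $q$. For large $q$, this mean is at least $\tau$ outside $\Tc_k$. Indeed, the quadratic term dominates if $\alpha\ge1$, and otherwise \eqref{inward} applies. Fix such a $q$. On $\Tc_k$ the mean is at least $-C\tau$.

The right-hand side of \eqref{barrier} has conditional second moment at most $C\tau\le Cr^2$, so its deviation from its conditional mean is negligible. Since $\exp(-q\bar U)\le\phi\le1$, summation and \eqref{slln} give
\begin{equation}\label{occupation}
\sum_{k<N}\tau_k\one_{\Cc_k}\le C\sum_{k<N}\tau_k\one_{\Tc_k}+o(A_N)\quad\text{almost surely on }\Omega^* .
\end{equation}

\noindent\textbf{4.} \emph{The contradiction.} We argue almost surely on $\Omega^*$. The event $\{W_k<-\bar W\}$ excludes $\Cc_k$. By convexity and \eqref{descent2}, for large $k$,
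\[
(-W_{k+1}-\bar W)_+-(-W_k-\bar W)_+\ge\one\{W_k<-\bar W\}\big(cr_k^2-\chi_{k+1}\big).
\]
Together with \eqref{deep} and $r_k^2\ge\tau_k$, this yields $c\sum_{k<N}\tau_k\one_{\Tc_k}\le|W_N|+o(A_N)$. Summing \eqref{descent2} itself, we get
\[
cA_N\le|W_N|+C\sum_{k<N}\tau_k\one_{\Cc_k}+o(A_N).
\]
By \eqref{occupation} and Lemma \ref{l:merit}, there is therefore a constant $C_2$, independent of the stepsizes, such that $A_N\le C_2r_N^2/\tau_N$ for all large $N$. It follows that $A_{N+1}\ge(1+\tau_N/C_2)A_N$.

If $\bar\eps\le1/C_2$, then \eqref{stepfacts} shows that the positive sequence $\tau_NA_N$ is eventually nondecreasing. Thus $r_N^2\ge\tau_NA_N/C_2$ stays away from zero. This is impossible on $\Omega^*$, so $\Pb(\Omega^*)=0$.
\end{proof}

At a minimizer, the same merit function gives the rate.

\begin{proposition}\label{p:rate}
Let $x^*$ be a local minimizer. Then $r_N^2\one_{\Omega^*}=O_P(\tau_N)$, and almost surely on $\Omega^*$,
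\begin{equation}\label{asrate}
\frac{r_N^2}{\tau_N}+\sum_{k<N}|\varphi(\theta^k)|=O\Big(\sum_{k<N}\tau_k\Big).
\end{equation}
\end{proposition}

\begin{proof}
Sum \eqref{descent} and use \eqref{slln}. The term $o(A_N)$ is absorbed by $-cA_N$, and the lower bound on $W_N$ gives \eqref{asrate}.

For the bound in probability, add a constant to $W_k$ to obtain $\tilde W_k$ with $cr_k^2/\tau_k\le\tilde W_k\le Cr_k^2/\tau_k$ whenever $\|\theta^k\|\le\delta$. By \eqref{descent}, there is $c_1\in(0,1/2]$ such that, for large $k$,
\[
\tilde W_{k+1}\le B_k+\chi_{k+1}\quad\text{on }\Ec_k,\qquad B_k:=(1-c_1\tau_k)\tilde W_k+C\tau_k .
\]
Fix a large $k_0$. For $k\ge k_0$, let $I_k$ be the indicator of $\Ec_{k_0}\cap\dots\cap\Ec_{k-1}\cap\{\|\theta^k\|\le\delta\}$. It is $\Fc_k$-measurable, and $B_k\ge cr_k^2/\tau_k$ when $I_k=1$. The expression $B_k+\chi+\chi^2/(4B_k)$ is then nonnegative for every $\chi$, so
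\[
I_{k+1}\tilde W_{k+1}\le I_k\Big(B_k+\chi_{k+1}+\frac{\chi_{k+1}^2}{4B_k}\Big).
\]
Taking expectations, we obtain $\Eb[I_{k+1}\tilde W_{k+1}]\le(1-c_1\tau_k)\Eb[I_k\tilde W_k]+C\tau_k$. Hence $\Eb[I_kr_k^2]=O(\tau_k)$. The probability that $\Omega^*$ occurs and $I_k=0$ for some $k\ge k_0$ tends to zero as $k_0\to\infty$. Markov's inequality completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:layers} and \ref{a:oracle} hold, and let $(v,w)$ be regular, as almost every instance is. There is $\bar\eps>0$, depending only on the problem, the moment bound, and $\nu$, with the following property. For every starting point and all deterministic nonincreasing stepsizes satisfying \eqref{steps}, Algorithm \ref{alg} behaves as follows.

\noindent{\rm\bf(a)} Almost surely, $x^k$ converges to a local minimizer $x^\infty$ of \eqref{prob}, and $F$ grows at least quadratically on $X$ near $x^\infty$.

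\noindent{\rm\bf(b)} The squared error
\[
\mathrm{Err}_N=\|x^N-x^\infty\|^2+\sum_{i=1}^{T-1}\|u_i^N-u_i(x^\infty,w)\|^2
\]
satisfies $\mathrm{Err}_N=O_P(\tau_N)$. Almost surely, $\mathrm{Err}_N=O\big(\tau_N\sum_{k<N}\tau_k\big)$.

\noindent{\rm\bf(c)} Almost surely, $\bar\lambda^N$ converges to the multiplier of $x^\infty$.

\noindent{\rm\bf(d)} Suppose also that the covariance matrix of $(G_1^{k+1},\dots,G_T^{k+1})$ given $\Fc_k$ is $\Sigma(u_0^k,\dots,u_{T-1}^k)$, where $\Sigma$ is continuous. Let $x^*$ be a point with $\Pb(x^\infty=x^*)>0$, let $\lambda^*$ be its multiplier, and let $u^*=(u_i(x^*,w))_{i=0}^{T-1}$. Then, conditionally on $\{x^\infty=x^*\}$,
\[
\sqrt N\big(\hat F_N-F(x^*)\big)\ \xrightarrow{\ d\ }\ \mathcal N\Big(0,\ (\lambda^*,1)^\top\Sigma(u^*)\,(\lambda^*,1)\Big).
\]
\end{theorem}

\begin{proof}
There are finitely many stationary points, so one $\bar\eps$ serves for all of them. Part (a) follows from Lemma \ref{l:global}, Proposition \ref{p:avoid}, and Lemma \ref{l:envelope}(c). Part (b) follows from Proposition \ref{p:rate}, because $u_i^N=u_i(x^N,w+e^N)$ and the maps $u_i(\cdot,\cdot)$ are Lipschitz. For the remaining parts, we fix a local minimizer $x^*=0$. A bar will denote the average over $k<N$.

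To prove (c), we argue almost surely on $\Omega^*$. By the strong law for martingales, $\bar\lambda^N-\lambda^*-\bar\mu\to0$, and the averages of $H^{k+1}-\gamma^k$ and $\ip{H^{k+1}-\gamma^k}{x^k}$ tend to zero. For $y\in X$, put $g_k=\|x^k-y\|^2-\|y\|^2$, so that $g_k\to0$. Since $\Pi_X$ is nonexpansive,
\[
2\sum_{k<N}\ip{H^{k+1}}{y-x^k}\ge\frac{g_N}{\tau_N}-\frac{g_0}{\tau_0}-\sum_{k<N}\big(\eps_kg_{k+1}+\tau_k\|H^{k+1}\|^2\big)=o(N).
\]
Hence the averages of $\ip{\gamma^k}{y-x^k}$ have a nonnegative lower limit. Now average the subgradient inequalities for $(\gamma^k,\mu^k)\in\partial\varphi(\theta^k)$ and use $\theta^k\to0$. Every accumulation point $\mu$ of the bounded sequence $\bar\mu$ satisfies
\[
\varphi(y,e)\ge\ip{\mu}{e}-\tfrac\rho2\big(\|y\|^2+\|e\|^2\big)\quad\text{on }X\times\Rb^m .
\]
This says that $\lambda^*+\mu$ is a multiplier of $x^*$. By uniqueness, $\mu=0$.

To prove (d), recall that $\eta_i^{k+1}=G_i^{k+1}-f_i(u_{i-1}^k)$. We have
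\[
G_T^{k+1}-\ip{v}{x^k}=F(x^*)+\varphi(\theta^k)+\ip{\lambda^*}{e^k}+\eta_T^{k+1},\qquad
G_i^{k+1}+w_i-u_i^k=\eta_i^{k+1}-e_i^k .
\]
Substitution in \eqref{estimator} gives
\begin{equation}\label{expansion}
\hat F_N-F(x^*)=\ip{(\lambda^*,1)}{\bar\eta}+\frac1N\sum_{k<N}\varphi(\theta^k)+\sum_{i=1}^{T-1}\ip{\bar\lambda_i^N-\lambda_i^*}{\bar\eta_i-\bar e_i}.
\end{equation}
H\"older's inequality and \eqref{steps} give $\sum_{k<N}\tau_k=O(N^{1/3})$. By \eqref{asrate}, the second term is $O(N^{-2/3})$ almost surely on $\Omega^*$.

For the third term, we sum the recursion of Lemma \ref{l:track} by parts, as in \cite{PJ}:
\[
\sum_{k<N}e^k=\sum_{k<N}\zeta^{k+1}+\frac{e^0}{\tau_0}-\frac{e^N}{\tau_N}+\sum_{k<N}\eps_ke^{k+1}.
\]
We have $\Eb\|e^k\|=O(\sigma_k)$, $\eps_k\sigma_{k+1}\le2(\sigma_{k+1}^{-1}-\sigma_k^{-1})$, and $\sigma_N^{-1}=O(\sqrt N)$. Therefore $\Eb\|\bar e\|=O(N^{-1/2})$. The martingale average $\bar\eta$ obeys the same bound. By (c), the third term in \eqref{expansion}, multiplied by $\sqrt N\one_{\Omega^*}$, tends to zero in probability.

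The first term is an average of martingale differences with bounded fourth moments. Their conditional variances converge almost surely, and on $\Omega^*$ the limit is the variance stated in (d). By the martingale central limit theorem \cite[Cor.~3.1]{HH}, this term multiplied by $\sqrt N$ converges stably to a mixed normal law with the limiting variance. Stable convergence allows us to condition on $\Omega^*$, which proves (d).
\end{proof}

Several comments on Theorem \ref{t:main} follow. For $\tau_k=b/(k+b)$ we have $\eps_k=1/b$. Thus $\mathrm{Err}_N=O_P(1/N)$ once $b$ exceeds a threshold determined by the problem. For $\tau_k=\log(k+3)/(k+3)$ we have $\eps_k\to0$. This single sequence works for every regular instance and gives $\mathrm{Err}_N=O_P(\log N/N)$. Part (d) holds for both choices, with no logarithmic loss.

In the language of \cite{GRW}, a squared error $\epsilon$ is reached, at any fixed confidence level, with $O(1/\epsilon)$ samples. Their bound of $O(1/\epsilon^2)$ concerns the squared stationarity residual and requires smooth layers, but it is uniform over a class of problems, which ours is not. The order $1/N$ cannot be improved in general: with the objective $|x-w|$ and noisy observations of $w$, the task is to estimate a mean.

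If the outer layers are differentiable, then $\lambda_i^*=\lambda_i(x^*,w)$. If, moreover, the values in Step 1 come from one common sample, the variance in (d) is the one in \cite[Thm.~4.1]{DPR} for the sample average approximation with $N$ observations. Our method does not store these observations, although it also draws $2T-1$ Jacobians per iteration. Its limit is a local minimizer, whereas \cite{DPR} concerns a global one.

Finally, a given instance may fail to be regular. Adding an arbitrarily small random vector with a density to $(v,w)$ makes it regular with probability one. This changes $F$ uniformly on $X$ by at most a constant times the length of that vector.

\section{Tilting without shifting}

In the one-level results of \cite{BHS,DDJ1}, generic problems are obtained by a tilt alone. We now show that, for nested problems, a tilt alone does not restore the central limit rate in the locally uniform sense. The obstruction is statistical and applies to every method.

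Take $T=2$, $X=[0,1]$, $f_1(x)=(x,0)$, $f_2=f$, and $w=(0,t)$. Problem \eqref{prob} becomes
\begin{equation}\label{hard}
\min_{0\le x\le1}\ \{f(x,t)-vx\}.
\end{equation}
Everything is known except $t$, which is observed $N$ times with independent standard normal errors. Let $\Pb_t$ be the law of the observations, and let $X^*(t)$ be the solution set of \eqref{hard}.

\begin{theorem}\label{t:lower}
There are a convex Lipschitz function $f:\Rb^2\to\Rb$, with $f(x,0)=x^2/2$ on $[0,1]$, and a constant $c>0$ with the following property. For almost every $v\in(0,1)$ and all large $N$, every estimator $\hat x_N$ satisfies
\[
\sup_{0\le t\le N^{-1/2}}\ \Pb_t\Big(\operatorname{dist}\big(\hat x_N,X^*(t)\big)\ge\frac{c}{N^{1/4}\log^3N}\Big)\ge\frac14 .
\]
\end{theorem}

\begin{proof}
Let $\Gamma_j=2^{-j}\mathbb Z\cap[0,1]$, and define
\[
f(x,t)=\sup\Big\{xy-\frac{y^2}2+\frac tj\ :\ j\ge1,\ y\in\Gamma_j\Big\}.
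\]
This is a supremum of affine functions with gradients in $[0,1]^2$, so it is convex and Lipschitz. For $x\in[0,1]$,
\[
f(x,t)=\frac{x^2}2+\sup_{j\ge1}\Big\{\frac tj-\frac12\operatorname{dist}(x,\Gamma_j)^2\Big\}.
\]
Hence $f(x,0)=x^2/2$ and $X^*(0)=\{v\}$.

Put $t_p=p^24^{-p}$ for integers $p\ge1$. Since $\operatorname{dist}(x,\Gamma_p)\le2^{-p-1}$ and $t_p/p-4^{-p}/8\ge t_p/(p+1)$, the indices $j>p$ can be dropped when $t=t_p$. Thus $f(\cdot,t_p)$ is piecewise linear on $[0,1]$, with slopes in $\Gamma_p$. The set $K_p$ of endpoints of its linear pieces has at most $2^p+2$ elements. If $v$ is not a dyadic rational, then $X^*(t_p)$ consists of one point of $K_p$.

The points within distance $2^{-p}p^{-2}$ of $K_p$ form a set of measure at most $4p^{-2}$. By the Borel--Cantelli lemma, for almost every $v$ and all large $p$, the solutions for $t=0$ and $t=t_p$ are at least $2^{-p}p^{-2}$ apart.

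For large $N$, take the smallest $p$ with $t_p\le N^{-1/2}$. Then $p=O(\log N)$ and $t_p\ge t_{p-1}/4>N^{-1/2}/4$. The two solutions are therefore at least $N^{-1/4}/(2p^3)$ apart. The Kullback--Leibler divergence between $\Pb_0$ and $\Pb_{t_p}$ is $Nt_p^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under one of the two laws, $\hat x_N$ thus misses the solution by at least half of the separation with probability at least $1/4$.
\end{proof}

This example satisfies Assumption \ref{a:layers}, and its objective at $t=0$ is a strongly convex quadratic. The difficulty is therefore invisible in $F$. It lies in the dependence of the solution on the inner value, which is exactly what \eqref{regular} controls.

\section{Concluding Remarks}

For almost every tilt and shift of a weakly convex nested problem satisfying our chain rule and oracle assumptions, one stepsize sequence suffices to reach a strict local minimizer at the central limit rate. This holds at any depth, and also when the solution lies on kinks of the layers. When the noise covariance is continuous, the comparison with \cite{DPR} suggested in \cite{GRW} becomes a limit theorem for a recursive estimate of the objective value. We have not proved a limit law for the iterates themselves, and we have no bound on the distribution of our constants under a random perturbation of given size. Such a bound would be the first step toward a finite-sample version of Theorem \ref{t:main}.

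\end{document}
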